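\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\1}{\mathrm{i}\mkern1mu}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{A universal law for the onset of rotations in a network\\
near a saddle-node bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider active rotators near a saddle-node on an invariant circle, with
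frequency parameters $\epsilon^2+\delta\eta_i$ and small coupling strength $K$.
For Lorentzian $\eta_i$, studies of a planar reduction found that the order
parameter switches from oscillations to rotations as $K$ grows. We prove that
this transition occurs in the full Vlasov equation for every centered density
of $\eta$ that is smooth on the projective line. Neither symmetry nor
unimodality is needed. We assume that $\epsilon$ is small, that
$\delta=O(\epsilon^2)$, and that the initial law is absolutely continuous and
not concentrated near the saddle-node. Then there is exactly one transition
among small $K$, located at $K(K^2+2\epsilon^2)\sim\Delta\delta$. Here
$\Delta$ is the half-width of the maximum likelihood Lorentzian fit to the law
of $\eta$. On a range of $K$ containing the transition, all these solutions
converge weakly to one periodic orbit. We also prove versions for finite
networks, which hold for all time and uniformly in the size of the network.
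\end{abstract}

{Much of what is known about rhythms in heterogeneous networks comes from
low-dimensional equations, which are available for special frequency
distributions such as the Lorentzian. It is often unclear whether a phenomenon
found in this way belongs to the network or to the distribution. We settle this
question for the topological transition of the order parameter in weakly
coupled, weakly heterogeneous rotators near the firing threshold. After a
transient, the distribution of phases is close to a moving M\"obius image of
the distribution of frequencies. As a result, to leading order the transition
depends on the latter through a single number.}

\section{Introduction}\label{sec.intro}

Networks of active rotators \cite{ShiKur86} are basic models of populations of
type I oscillators. We study the network
\begin{equation}\label{KM}
\dot\theta_i=1+\omega_i-\cos\theta_i+\frac Kn\sum_{j=1}^n\sin(\theta_j-\theta_i),
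\qquad \omega_i=\epsilon^2+\delta\eta_i,\quad i=1,\dots,n,
\end{equation}
and its mean field limit. The parameters $\epsilon,\delta>0$ and $K\ge0$ are
small, and the $\eta_i$ have distribution $\mu$. A typical oscillator crawls
through a bottleneck near $\theta=0$ and then fires, that is, it makes a fast
turn around the circle. The state of the population is summarized by the order
parameter $h=n^{-1}\sum_je^{\1\theta_j}$.

Medvedev, Mizuhara, and Phillips \cite{MMP22} described three regimes of
\eqref{KM}. As $K$ increases, $h$ is first stationary, then it oscillates
without encircling the origin, and beyond a value $K_{HC}$ it rotates around
the origin. They explained the last change by a heteroclinic bifurcation in a
planar system written in polar coordinates, which they called the boa
constrictor bifurcation. Their analysis assumes the Ott-Antonsen Ansatz
\cite{OttAnt08} and a Lorentzian $\mu$, and $K_{HC}$ is found numerically. On
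the evidence of the Gaussian case, they suggested that the scenario is shared
by a large class of unimodal distributions.

We prove that the transition occurs well beyond the unimodal class, and we find
its location. If $\mu$ has no atom of mass $1/2$ or more, the equation
\begin{equation}\label{bary}
G_\mu(w):=\int\frac{\eta-w}{\eta-\bar w}\,\mu(d\eta)=0
\end{equation}
has a unique solution $w(\mu)$ in the upper half-plane $\HH$. This is the
conformal barycenter of Douady and Earle \cite{DouEar86}. Put
$\Delta=\Delta(\mu):=\Im w(\mu)$. Equation \eqref{bary} is also the likelihood
equation for fitting to $\mu$ a Lorentzian with center $\Re w$ and half-width
$\Im w$ \cite{McC96}. For the standard Lorentzian $\Delta=1$, and for the
standard Gaussian $\Delta\approx0.612$. The transition obeys the law
\begin{equation}\label{law}
K_{HC}\left(K_{HC}^2+2\epsilon^2\right)\sim\Delta(\mu)\,\delta .
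\end{equation}
In particular, $K_{HC}\sim(\Delta\delta)^{1/3}$ when $\delta$ is of order
$\epsilon^2$, as in the simulations of \cite{MMP22}.

There are three main results. In each of them
$\lambda:=(K^2+2\epsilon^2+\epsilon^4)^{1/2}$ is small, and at most a fraction
$\lambda^{1/4}$ of the oscillators start within distance $\lambda^{1/2}$ of
$\theta=0$. Uniformly distributed initial phases have this property.
\begin{description}
\item[I] Let $\mu$ have a finite moment of order $1/2$ and no atom of mass
$1/2$ or more. Let $\delta\le K\lambda^{1+a}$, where $a>0$ is fixed and small.
Then most oscillators lock together. The order parameter rotates with them if
$K\lambda^2\ge(1+a)\Delta\delta$, and its argument stays bounded if
$K\lambda^2\le(1-a)\Delta\delta$. This holds for the Vlasov equation and,
uniformly in $n$, for finite networks (Theorem~\ref{thm.wind}).
\item[II] Suppose in addition that $\delta=O(\epsilon^2)$ and that $\mu$ has a
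centered density which is smooth on the projective line. Then all such
solutions of the Vlasov equation with absolutely continuous initial law
converge weakly to the same periodic orbit (Theorem~\ref{thm.per}). The
Gaussian and the Lorentzian are included.
\item[III] For these densities and initial laws, and $\delta=O(\epsilon^2)$,
there is exactly one transition as $K$ runs from $0$ to a small fixed constant.
It satisfies \eqref{law} with relative error $O(\epsilon^{1/2})$
(Theorem~\ref{thm.boa}).
\end{description}
Results II and III also hold for finite networks with bounded centered
$\eta_i$, uniformly in $n$, if no oscillator starts in the bottleneck and $K$
is at least a fixed fraction of $K_{HC}$.

The mechanism is as follows. In the locked state, oscillator $i$ fires ahead of
the reference oscillator with $\eta=0$ by about $\delta\eta_i/(K\lambda^2)$
units of time. Firing itself takes time of order one. If the firing times are
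close together, $h$ is carried around the origin. If they are far apart, $h$
stays near $1$. The conformal barycenter is the measure of spread which
separates the two cases.

Up to a shift of the phases, \eqref{KM} is the periodically forced Kuramoto
model \cite{Sak88} in a rotating frame. The bifurcation diagram of its
Lorentzian reduction is due to Childs and Strogatz \cite{ChiStr08}. The change
of the winding number in that reduction was found numerically by Wright et al.\
\cite{WYMG20}, and earlier for noisy rotators by Zaks et al.\ \cite{Zaks03}.
Uniformly distributed frequencies were studied in \cite{KliFra19}. Independence
of the distribution cannot be taken for granted. Diversity induces collective
firing for many distributions but not for the Lorentzian \cite{LCT10}, and a
similar discrepancy occurs for neurons with gap junctions \cite{PieMon24}.

Rigorous stability results for the noiseless Kuramoto equation with unbounded
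frequencies concern states that are stationary in a rotating frame
\cite{DFG18, DieFer18}. Our periodic solutions are not of this type, because
\eqref{KM} has no rotational symmetry. Stable periodic solutions for rotators
with noise were constructed in \cite{GPPP12, GLP14}. Without noise, periodic
locked solutions of weakly coupled, nearly uniform rotators were obtained in
\cite{OKT17} for finite Winfree networks, and by Ha, Hwang, Thieullen, and Yoon
\cite{HHTY26} for continuity equations with bounded frequencies. The latter
paper leaves stability open. To our knowledge, neither the uniqueness of the
transition nor the law \eqref{law} was known, even for the Lorentzian.

We borrow several ideas. The M\"obius structure of sinusoidal coupling is
explained in \cite{MMS09}. The conformal barycenter was brought to identical
Kuramoto oscillators in \cite{CEM17}. Contraction at complex frequencies goes
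back to Ott and Antonsen \cite{OttAnt09}; see also \cite{DieFer18, Ome23}. The
main new ingredient is the moving coordinate of Section~\ref{sec.coord}, in
which the locked population is almost at rest even while it fires.

Section~\ref{sec.mf} contains the setting and the tools from complex analysis.
Locking is proved in Section~\ref{sec.qual}. Results I, II, and III are proved
in Sections~\ref{sec.wind}, \ref{sec.coll}, and \ref{sec.boa}. Their
limitations are discussed in Section~\ref{sec.disc}.

\section{The mean field limit}\label{sec.mf}

\subsection{The setting}
To treat finite and infinite networks together, we regard $\theta(0)$ and
$\eta$ as real random variables, with $\eta$ of law $\mu$. Let
$\Omega=1+\epsilon^2$ and $U(\theta)=\Omega-\cos\theta$, and consider
\begin{equation}\label{MF}
\dot\theta=V(\theta,t)+\delta\eta,\qquad
V(\theta,t)=U(\theta)+K\Im\big(h(t)e^{-\1\theta}\big),\qquad
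h(t)=\E e^{\1\theta(t)} .
\end{equation}
The vector field is Lipschitz in $\theta$ and $h$ uniformly in $\eta$, so
\eqref{MF} is globally well posed. The law $f_t$ of $(\theta(t),\eta)$ on
$\T\times\R$, where $\T=\R/2\pi\Z$, solves the Vlasov equation
$\partial_tf+\partial_\theta\{(V+\delta\eta)f\}=0$. On the probability space
$\{1,\dots,n\}$ with uniform measure, \eqref{MF} is \eqref{KM}, and $\mu$ is
the empirical distribution of the $\eta_i$.

Once $h$ is known, any solution of the first equation in \eqref{MF}, with any
$\eta$, is called a \emph{test oscillator}. The \emph{reference oscillator}
$\vt$ is the one with $\eta=0$ and $\vt(0)=\pi$. We say that $h$ has
\emph{winding number} $j$ if $h(t)\ne0$ for large $t$ and
$\arg h(t)-j\vt(t)$ is bounded as $t\to\infty$. Here and below, $\arg$ is a
continuous branch.

Fix $A\ge3$ and put
$$
a=\frac1A,\qquad \lambda^2=\Omega^2+K^2-1,\qquad
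\Lambda=\log\frac1\lambda,\qquad \sigma=\frac{\delta}{K\lambda^2}.
$$
We shall use the following conditions.
\begin{description}
\item[(M)] $\int|\eta|^{1/2}d\mu\le A$, and $\mu(I)\le\frac12-a$ for every open
interval $I$ of length $a$.
\item[(I)] $\PP\left(\operatorname{dist}(\theta(0),2\pi\Z)<\lambda^{1/2}\right)\le\lambda^{1/4}$.
\item[(L)] $\delta\le K\lambda^{1+a}$, or equivalently $\sigma\lambda\le\lambda^a$.
\end{description}
The measures satisfying (M) form a weakly compact set. A probability density
$g$ is called \emph{regular} if $g\in C^\infty(\R)$, the function
$x^{-2}g(1/x)$ extends smoothly across $x=0$, and
$\int_0^\infty\eta\,(g(\eta)-g(-\eta))\,d\eta=0$. The last condition only fixes
the meaning of $\epsilon^2$. A regular density satisfies (M) for all large $A$.

Positive constants $C,c$ depend only on $A$, and on $g$ when a regular density
has been fixed. We always take $\lambda$ sufficiently small in terms of the
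same data. We write $X\asymp Y$ for $cY\le X\le CY$.

\subsection{The conformal barycenter}
The next lemma is essentially contained in \cite{DouEar86}. We include a proof
that allows atoms. Let $\D$ be the open unit disc.

\begin{lem}\label{lem.bary}
Let $P$ be a probability measure on $\partial\D$ with no atom of mass $1/2$ or
more. Then $G_P(\xi)=\int(z-\xi)(1-\bar\xi z)^{-1}P(dz)$ has a unique zero
$\xi(P)\in\D$. This zero is nondegenerate, weakly continuous in $P$, and
equivariant under M\"obius automorphisms of $\D$. If $\xi(P)\ne0$, then
$\Re\big(\overline{\xi(P)}\int z\,dP\big)>0$.
\end{lem}
\begin{proof}
Applying an automorphism to both $P$ and $\xi$ multiplies $G_P(\xi)$ by a
smooth unimodular function of $\xi$. So zeros are equivariant, and any zero may
be moved to the origin. There
$G_P(\xi)=-\xi+\bar\xi\int z^2dP+O(|\xi|^2)$, and $|\int z^2dP|<1$ because $P$
is not carried by two points. Thus every zero is nondegenerate and has index
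$1$. As $\xi\to\xi_0\in\partial\D$,
$$
\limsup\Re\big(\bar\xi G_P(\xi)\big)\le-1+2P(\{\xi_0\})<0 .
$$
Hence the indices add up to $1$, and the zero is unique. The condition on atoms
is open and a zero of index $1$ persists, which gives continuity. For the last
claim, rotate so that $\xi=\xi(P)>0$ and integrate the identity
$\Re z-\Re\frac{z-\xi}{1-\xi z}=2\xi(\Im z)^2|1-\xi z|^{-2}$.
\end{proof}

By the Cayley transform, the lemma applies to measures on $\R\cup\{\infty\}$
and to \eqref{bary}. Under (M), $w(\mu)$ lies in a compact subset of $\HH$
depending only on $A$.

\subsection{Complex frequencies}
For a test oscillator with $\eta=\zeta$, the function $z=e^{\1\theta}$ solves
\begin{equation}\label{ric}
\dot z=\1\alpha z+\beta-\bar\beta z^2,\qquad
\alpha=\Omega+\delta\zeta,\quad\beta=\tfrac12(Kh-\1).
\end{equation}
We use this equation for all $\zeta\in\overline\HH$. For arbitrary coefficients
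$\alpha$ and $\beta$ it implies
\begin{equation}\label{mod}
\tfrac{d}{dt}(1-|z|^2)=2|z|^2\Im\alpha-2\Re(\bar\beta z)(1-|z|^2).
\end{equation}
So $\overline\D$ is forward invariant, and it is mapped into $\D$ if
$\Im\alpha>0$. Let $z_\zeta(t)$ be the solution of \eqref{ric} with
$z_\zeta(0)=-1$. It is holomorphic in $\zeta\in\HH$ and continuous up to $\R$.

\begin{lem}\label{lem.pick}
Let $\dot z_j=\1\alpha_jz_j+\beta_j-\bar\beta_jz_j^2$, $j=0,1$, with continuous
coefficients. Suppose that $\Im\alpha_j\ge\gamma>0$,
$|\alpha_1-\alpha_0|+|\beta_1-\beta_0|\le d$, and $|z_j(s)|\le r<1$. Then
$$
|z_1(t)-z_0(t)|\le d/\gamma+2(1-r^2)^{-1}e^{-\gamma(t-s)},\qquad t\ge s .
$$
\end{lem}
\begin{proof}
Interpolate linearly between the two sets of coefficients and initial values.
Let $z^\prime$ be the derivative of the solution with respect to the
interpolation parameter, and put $J=|z^\prime|/(1-|z|^2)$. The variational
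equation and \eqref{mod} give
$\dot J\le\frac{1+|z|^2}{1-|z|^2}(d-\gamma J)$. Therefore
$|z^\prime(t)|\le J(t)\le d/\gamma+J(s)e^{-\gamma(t-s)}$. Integrate over the
parameter.
\end{proof}

The next lemma takes the place of the Ott-Antonsen Ansatz.

\begin{lem}\label{lem.mix}
If $f_0$ is absolutely continuous, then for every integer $k\ge1$ and every
bounded measurable $\varphi$,
$$
\E\big[e^{\1k\theta(t)}\varphi(\eta)\big]-\int z_\eta(t)^k\varphi(\eta)\,\mu(d\eta)\to0
\qquad\text{as }t\to\infty .
$$
\end{lem}
\begin{proof}
Let $Z_t(\xi,\zeta)$ solve \eqref{ric} with initial value $\xi$. The functions
$Z_t(\xi,\zeta)^k-z_\zeta(t)^k$ are holomorphic and bounded by $2$ on
$\D\times\HH$. They tend to zero pointwise by Lemma~\ref{lem.pick} with $d=0$.
They are Poisson integrals of their values on $\T\times\R$, and products of
Poisson kernels span a dense subspace of $L^1(\T\times\R)$. So the boundary
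values tend to zero weak-$*$ in $L^\infty$. Test against $\varphi f_0$.
\end{proof}

For the Lorentzian, averaging a bounded holomorphic function amounts to
evaluating it at one point of $\HH$. Here is the substitute for a general
regular density. Put
\begin{equation}\label{rho}
\rho(\zeta)=\frac{|\zeta+\1|^2}{\Im\zeta}\ge
\max\Big\{1,\ |\zeta|,\ \frac{1+|\zeta|^2}{\Im\zeta}\Big\}.
\end{equation}

\begin{lem}\label{lem.rep}
Let $\mu$ have a regular density, and let $N\ge1$ be an integer. There is a
complex measure $m$ on $\HH$ such that $\int\rho^Nd|m|<\infty$ and
$\int F\,d\mu=\int F\,dm$ for every bounded holomorphic $F$ on $\HH$. Moreover,
$\int dm=1$ and $\Re\int\zeta\,dm=0$.
\end{lem}
\begin{proof}
Use the variable $\xi=(\zeta-\1)/(\zeta+\1)$, for which $1-|\xi|^2=4/\rho$. The
measure $\mu$ has a smooth density on $\partial\D$, so $\mu_k=\int\xi^kd\mu$
decays faster than any power of $k$. With $dS$ the area element, the numbers
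$c_k=\int_\D|\xi|^{2k}(1-|\xi|^2)^NdS$ decay like $k^{-N-1}$. Put
$$
dm=(1-|\xi|^2)^N\sum_{k\ge0}\mu_kc_k^{-1}\bar\xi^k\,dS .
$$
The sum is bounded, and $\int\xi^kdm=\mu_k$. Hence the identity holds for
$F(r\xi)$ with $r<1$, and for $F$ by dominated convergence. For the last claim,
take $F=\zeta/(1-\1\zeta/r)$ and let $r\to\infty$. We have $|F|\le|\zeta|$ on
$\HH$, $\Re F=\eta/(1+\eta^2/r^2)$ on $\R$, and
$g(\eta)-g(-\eta)=O(\eta^{-3})$.
\end{proof}

\section{Qualitative analysis of the coupled system}\label{sec.qual}

\subsection{The bottleneck}
For a nonnegative function $F$ of time, let $\av F$ be the supremum of its
averages over intervals of length $1/\lambda$. We first show that oscillators
spend most of their time near $\theta=0$, whatever the initial data.

\begin{lem}\label{lem.neck}
Assume \textup{(M)} and $\delta\le A\lambda^2$. Then every test oscillator
satisfies
$$
\av{|e^{\1\theta}-1|}\le C\Lambda^2\big(\lambda+\sqrt{\delta|\eta|}\big).
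$$
Moreover, $\av{|h-1|}\le C\Lambda^2\lambda$.
\end{lem}
\begin{proof}
Let $S=\E|e^{\1\theta}-1|\ge|h-1|$ and
$\ell=C_1\lambda\Lambda+\sqrt{\delta|\eta|}$, with $C_1\ge1$ to be chosen.
Suppose that $\delta|\eta|\le1$, so that $\ell\le2$. Put
$r(\theta)=(\ell^2+1-\cos\theta)^{1/2}$. Since $\int_\T r^{-1}\le C\Lambda$ and
$\int_\T r^{-2}\ge c/\ell$, the ratio $r_0$ of these integrals is at most
$C\ell\Lambda$. The equation $\psi^\prime=r^{-1}-r_0r^{-2}$ defines a periodic
function with oscillation at most $C\Lambda$ and $|\psi^\prime|\le C\Lambda/\ell$.
Along the trajectory,
$$
\tfrac d{dt}\psi(\theta)=r-r_0+\psi^\prime\,(\dot\theta-r^2),\qquad
|\dot\theta-r^2|\le3\ell^2+K(S+2r).
$$
Averaging gives
$\av r\le C\ell\Lambda+CK\Lambda\ell^{-1}(\av S+2\av r)$, with $C$ independent
of $C_1$. Choose $C_1$ so that $CK\Lambda/\ell\le1/8$. As
$|e^{\1\theta}-1|\le\frac32r$, we obtain
$$
\av{|e^{\1\theta}-1|}\le C\ell\Lambda+\tfrac14\av S .
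$$
This is trivially true when $\delta|\eta|>1$ as well. Taking the expectation
gives $\av S\le C\Lambda\,\E\ell\le C\Lambda^2\lambda$, and both claims follow.
\end{proof}

\subsection{A moving coordinate}\label{sec.coord}
Let $R^2=\Omega^2+K^2=1+\lambda^2$, and define
$$
W(\vt)=R^2-\Omega\cos\vt+K\sin\vt,\qquad
B=W^\prime+\1W=\1R^2+(K-\1\Omega)e^{\1\vt}.
$$
The function $W$ is chosen so that
\begin{equation}\label{Wid}
UW^\prime-U^\prime W=K(\lambda^2-W).
\end{equation}
One checks that $|B|^2=R^2(2W-\lambda^2)$ and
$2W=\lambda^2+|\Omega+\1K-e^{-\1\vt}|^2$. Hence
\begin{equation}\label{Wb}
W\ge\lambda^2/2,\qquad W\asymp\lambda^2+|e^{\1\vt}-1|^2,\qquad
|B|\le2\sqrt W,\qquad \sqrt W\le|B|+\lambda .
\end{equation}
From now on, $U$, $V$, $W$, $B$, and their derivatives are evaluated at the
reference oscillator. We replace $z=e^{\1\theta}$ by the coordinate $\tau$
defined by
\begin{equation}\label{tau}
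ze^{-\1\vt}=\frac{2-\bar B\tau}{2-B\tau}=1+\Phi,\qquad
\Phi=\frac{2\1W\tau}{2-B\tau}.
\end{equation}
The map $\tau\mapsto z$ takes $\HH$ onto $\D$. Put
$$
u=he^{-\1\vt}-1,\qquad p=\lambda^2/W\in(0,2],\qquad x=\sigma\eta .
$$

\begin{lem}\label{lem.eq}
For $K>0$ we have $\dot\vt=U+K\Im u$ and
\begin{equation}\label{taueq}
\dot\tau=K\left[p\,(x-\tau)+\tau Q\right],
\end{equation}
where
\begin{equation}\label{Q}
Q=pW^\prime\Big(\frac\tau2-x\Big)+\frac{p|B|^2x\tau}{4}+\frac{W^\prime\tau}2
-\frac{\Im(Bu)}{W}\Big(1-\frac{W^\prime\tau}2\Big)-\frac{R^2\tau\Im u}2 .
\end{equation}
The same equation, with $x=\sigma\zeta$, holds for complex solutions of
\eqref{ric}.
\end{lem}
\begin{proof}
The first equation is immediate. Since $V$ is a trigonometric polynomial of
degree one, $Y=\frac12\cot\frac{\theta-\vt}2$ satisfies
$\dot Y=-\delta\eta(Y^2+\frac14)-V^\prime Y-\frac12V^{\prime\prime}$. By
\eqref{tau}, $\tau^{-1}=WY+\frac12W^\prime$. Therefore
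$$
\tfrac d{dt}\tau^{-1}=-\delta\eta W\big(Y^2+\tfrac14\big)+(VW^\prime-V^\prime W)Y
+\tfrac12(VW^{\prime\prime}-V^{\prime\prime}W).
$$
Here $V=U+K\Im u$, $V^\prime=U^\prime-K(1+\Re u)$, and
$V^{\prime\prime}=U^{\prime\prime}-K\Im u$. From \eqref{Wid}, its derivative,
and $W^{\prime\prime}+W=R^2$ we get
$$
VW^\prime-V^\prime W=K\big(\lambda^2+\Im(Bu)\big),\qquad
VW^{\prime\prime}-V^{\prime\prime}W=K(R^2\Im u-W^\prime).
$$
Substitute $Y=(\tau^{-1}-\frac12W^\prime)/W$ and $\delta\eta=K\lambda^2x$, and
multiply by $-\tau^2$. The result is a rational identity in $z$ and $\eta$, so
it extends to complex values.
\end{proof}

By \eqref{Wb}, if $|x|,|\tau|\le r\le1/\lambda$, then
\begin{equation}\label{Qb}
|Q|+|\partial_\tau(\tau Q)|\le C\big(r\sqrt W+r|u|+|u|/\sqrt W\big).
\end{equation}

\subsection{Locking}
In this subsection we assume (M), (I), and (L). By Lemma~\ref{lem.neck} and
\eqref{Wb},
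\begin{equation}\label{avW}
\av{\sqrt W}+\av{|u|}\le C\Lambda^2\lambda .
\end{equation}

\begin{lem}\label{lem.gron}
Let $D,\kappa,F\ge0$, with $D$ locally Lipschitz and $\av\kappa\le\Lambda^{-5}$.
If $\dot D\le K[(\kappa-p)D+F]$ on $[s,t]$, then
$$
D(t)\le2e^{-\gamma_0(t-s)}D(s)+C\Lambda^4\av F,\qquad \gamma_0=cK\Lambda^{-4}.
$$
\end{lem}
\begin{proof}
By Jensen's inequality and \eqref{avW}, the average of $p$ over any interval of
length $1/\lambda$ is at least $c\Lambda^{-4}$. Since $K\le\lambda$, it follows
that $K\int_{s^\prime}^t(p-\kappa)\ge\gamma_0(t-s^\prime)-\log2$ for all
$s^\prime\le t$. In the variation of constants formula, $F$ then contributes at
most $2K\lambda^{-1}\av F\sum_{k\ge0}e^{-k\gamma_0/\lambda}\le C\Lambda^4\av F$.
\end{proof}

Put $L=\lambda^{a/2-1}$ and $\varrho=\lambda^{a/5}$. Call an oscillator
\emph{good} if $|\eta|\le\lambda^{-a/2}$ and
$\operatorname{dist}(\theta(0),2\pi\Z)\ge\lambda^{1/2}$. The remaining, bad,
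oscillators have mass at most $C\lambda^{a/4}$. A good oscillator has $|x|\le L$
by (L). It also has $|\tau(0)|\le4\lambda^{-1/2}\le L$, because
$\tau(0)^{-1}=-\frac12\big(W(\pi)\tan\frac{\theta(0)}2+K\big)$.

\begin{prop}\label{prop.lock}
Every complex solution of \eqref{taueq} with $|x|,|\tau(0)|\le L$ satisfies
\begin{equation}\label{lock}
|\tau(t)-x|\le\varrho|x|+4Le^{-\gamma_0t},\qquad t\ge0 .
\end{equation}
Two such solutions with the same $x$ differ by at most $4Le^{-\gamma_0t}$.
Moreover, $\av{|u|/\sqrt W}\le\varrho$.
\end{prop}
\begin{proof}
Let $u_b=\E\big[|e^{\1\theta}-e^{\1\vt}|;\ \text{bad}\big]$ and
$\kappa=C_2(L\sqrt W+L|u|+u_b/\lambda)$, where $C_2$ is large. We have
$\sqrt\delta\le\lambda^{1+a/2}$. So Lemma~\ref{lem.neck} gives
$\av{u_b}\le C\Lambda^2\lambda^{1+a/4}$, and hence
$\av\kappa\le C\Lambda^2\lambda^{a/4}$.

Let $[0,t_1]$ be the maximal interval on which all good oscillators have
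$|\tau|\le6L$, and consider a time in this interval. If $\sqrt W\le1/(12L)$,
then good oscillators have $|B\tau|\le1$ and $|\Phi|\le12LW$, so
$|u|\le12LW+u_b$. Otherwise $|u|/\sqrt W\le12L|u|$. In both cases, by
\eqref{Qb},
\begin{equation}\label{boot}
|u|/\sqrt W+|Q|+|\partial_\tau(\tau Q)|\le\kappa
\qquad\text{for all complex }|x|\le L,\ |\tau|\le6L .
\end{equation}
Thus $D=|\tau-x|$ satisfies $\dot D\le K[(\kappa-p)D+\kappa|x|]$.
Lemma~\ref{lem.gron} gives \eqref{lock} for good oscillators on $[0,t_1]$, and
so $|\tau|\le(5+\varrho)L$ there. Since $\dot\tau$ is uniformly bounded while
$|\tau|\le6L$, this forces $t_1=\infty$.

Now \eqref{boot} holds for all $t$, and the same argument applies to any
solution in the statement. The difference of two solutions is estimated by
Lemma~\ref{lem.gron} with $F=0$.
\end{proof}

\section{The winding number}\label{sec.wind}

The following theorem applies to finite networks and to the Vlasov equation
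alike.

\begin{thm}\label{thm.wind}
For every $A\ge3$ there is $\lambda_0>0$ with the following property. Suppose
that $\lambda\le\lambda_0$ and that \textup{(M)}, \textup{(I)}, and
\textup{(L)} hold. Then $\theta(t)-\vt(t)$ is bounded in $t$ outside an event
of probability $O(\lambda^{a/4})$, and
\begin{enumerate}
\item $h$ has winding number $0$ if $K\lambda^2\le(1-a)\Delta(\mu)\delta$;
\item $h$ has winding number $1$ if $K\lambda^2\ge(1+a)\Delta(\mu)\delta$.
\end{enumerate}
If in addition $K\le A\epsilon$, then $\vt(t)\to\infty$.
\end{thm}
\begin{proof}
For a good oscillator $\tau$ is real and finite, so $2-\bar B\tau$ avoids
$(-\infty,0]$. By \eqref{tau}, $\theta-\vt$ is twice the argument of this
number. Hence it is bounded.

We write $o(1)$ for quantities that tend to zero with $\lambda$, uniformly
under the hypotheses. Let $\mu_t$ be the law of $\tau(t)/\sigma$ on
$\R\cup\{\infty\}$. By \eqref{lock}, for large $t$ its Prokhorov distance from
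$\mu$, in the chordal metric, is $O(\varrho)$. By Lemma~\ref{lem.bary} and the
compactness of the class (M), the barycenter $w_t=w(\mu_t)$ is defined and
continuous for large $t$, and
\begin{equation}\label{wt}
w_t=w(\mu)+o(1).
\end{equation}

Put $q=2/(\sigma w_t)$. By \eqref{tau} and equivariance, the law of
$e^{\1\theta(t)}$ has barycenter
\begin{equation}\label{xit}
\xi_t=e^{\1\vt}\,\frac{q-\bar B}{q-B}
=\frac{(q+\1R^2)e^{\1\vt}-(K+\1\Omega)}{q-B}.
\end{equation}
The denominator stays in the lower half-plane, so its argument is bounded. In
the numerator $|K+\1\Omega|=R$, and
$$
|q+\1R^2|^2-R^2=|q|^2\Big(1-R^2\sigma\Im w_t+\tfrac14R^2\lambda^2\sigma^2|w_t|^2\Big).
$$
By (L) and \eqref{wt}, the bracket equals $1-\sigma\Delta\,(1+o(1))+o(1)$.

In case 1 the bracket is negative. The numerator in \eqref{xit} then stays in a
fixed open half-plane, and $\arg\xi_t$ is bounded. In case 2 the bracket is
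positive, and $\arg\xi_t-\vt-\arg(q+\1R^2)$ is bounded. The last argument is
itself bounded, because $2/(\sigma w)+\1R^2$ has no zero in a small closed disc
around $w(\mu)$ that contains $w_t$. In both cases $\xi_t\ne0$, and
$\Re(\bar\xi_th)>0$ by Lemma~\ref{lem.bary}. So $h\neq0$, and
$\arg h-\arg\xi_t$ is bounded.

Finally, if $K\le A\epsilon$, then $W\le CU$ by \eqref{Wb}, and
$\dot\vt/W\ge c-2|u|/\sqrt W$. The integral of the right side tends to infinity
by Proposition~\ref{prop.lock}. Hence $\vt\to\infty$.
\end{proof}

\begin{rem}
Let the $\eta_i$ be independent samples from a nonatomic law $\mu$ with a
finite moment of order $1/2$. For suitable $A$, their empirical measures
$\mu^{(n)}$ almost surely satisfy (M) for all large $n$, and
$\Delta(\mu^{(n)})\to\Delta(\mu)$. Uniformly distributed random initial phases
violate (I) with probability at most $\lambda^{1/4}$, for every $n$, by
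Markov's inequality. Thus the theorem applies to randomly generated networks,
with $\lambda_0$ independent of $n$.
\end{rem}

\section{Collective dynamics}\label{sec.coll}

From now on we assume (M) and $\delta\le A\epsilon^2$. We consider two
settings.
\begin{description}
\item[(R)] The measure $\mu$ has a regular density. A solution is
\emph{admissible} if $f_0$ is absolutely continuous and satisfies (I).
\item[(B)] We have $|\eta|\le A$, $\E\eta=0$, and $\sigma\Delta(\mu)\le A$. A
solution is \emph{admissible} if
$\operatorname{dist}(\theta(0),2\pi\Z)\ge\lambda^{1/2}$ for all oscillators.
\end{description}
Setting (B) includes finite networks. In this setting (L) holds automatically
for small $\lambda$, and all constants depend only on $A$.

\subsection{The periodic solution}

\begin{thm}\label{thm.per}
In either setting, suppose that \textup{(L)} holds and $\lambda$ is
sufficiently small. Then \eqref{MF} has a solution whose law is periodic with
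period
$$
T=\frac{\sqrt2\,\pi}{\epsilon}\big(1+O(\lambda^{a/2})\big).
$$
Along it, a test oscillator with $\eta=0$ increases monotonically by $2\pi$ in
each period. Denote by $f^*(\vt)$ and $h^*(\vt)$ the law and the order
parameter as functions of this phase. Every admissible solution satisfies
$$
\vt(t)\to\infty,\qquad h(t)-h^*(\vt(t))\to0,\qquad
f_t-f^*(\vt(t))\to0\ \text{ weakly}.
$$
\end{thm}

\begin{proof}
We show that there is only one possible limiting regime. The comparison in
Steps 3 and 4 allows two different values of $K$, for use in
Section~\ref{sec.boa}.

\medskip\noindent\emph{Step 1: Limit states.}
Let $M=\lambda^{-b}$. We write $X\preceq Y$ if $X\le CM^jY$ with an absolute
exponent $j\ge1$, which in particular does not depend on $b$. This notation
absorbs powers of $\Lambda$. Only finitely many exponents occur below, and we
fix $b>0$ so small that $M^j\le\lambda^{-a/10}$ for all of them. Put
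$$
\bar\sigma=\max\{1,\sigma\},\qquad \nu=\bar\sigma\lambda\le\lambda^a,\qquad
\chi=\bar\sigma\sqrt W\ge c\nu,\qquad
\Sigma=\frac{\sigma W}{1+\chi}\ge c\sigma\lambda^2 .
$$

In setting (B), let $m=\mu$ and call its support the \emph{core}. The
\emph{tail} is empty. In setting (R), take $m$ from Lemma~\ref{lem.rep} with
$N\ge5+20/b$. The core is $\{\zeta\in\HH:\rho(\zeta)\le M\bar\sigma/\sigma\}$,
and the tail is the rest of $\HH$. In both settings,
\begin{equation}\label{tail}
\sigma|\zeta|\le M\bar\sigma=o(L)\ \text{ on the core},\qquad
\int_{\rm tail}\rho\,d|m|\le C\min\{1,\sigma\}^4\lambda^{20}.
\end{equation}

Take an admissible solution. Then $h(t)-\int z_\zeta(t)\,dm\to0$. In setting
(R) this follows from Lemmas~\ref{lem.mix} and \ref{lem.rep}. In setting (B)
all oscillators are good, so $e^{\1\theta(t)}-z_\eta(t)\to0$ uniformly by
Proposition~\ref{prop.lock}.

The function $h$ is uniformly continuous, because
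$|\dot\theta|\le4+\delta|\eta|$. The functions $z_\zeta(t)$ are bounded and
holomorphic on $\HH$. By Proposition~\ref{prop.lock}, their $\tau$-coordinates
are bounded and holomorphic in the disc $\sigma|\zeta|<L$. By the theorems of
Montel and Arzel\`a-Ascoli, every sequence $t_k\to\infty$ has a subsequence
along which the time shifts of $(h,e^{\1\vt},z_\zeta)$ by $t_k$ converge
locally uniformly. We call the limits \emph{limit states}.

A limit state is defined for all $t\in\R$. It satisfies $\dot\vt=U+K\Im u$,
\eqref{ric}, \eqref{avW}, and $|h|,|z_\zeta|\le1$. On the core, write the
$\tau$-coordinate of $z_\zeta$ as $\tau=\sigma(\zeta+v)$. Then
\begin{equation}\label{state}
h=\int z_\zeta\,dm,\qquad \dot v=K\left[-pv+(\zeta+v)Q\right],\qquad
|v|\le\varrho|\zeta|,\qquad \Im(\zeta+v)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: Estimates for a limit state.}
The two inequalities in \eqref{state} imply that on the core
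\begin{equation}\label{den}
1+\chi\preceq|2-B\tau| .
\end{equation}
To see this, take imaginary parts of $2/\tau-B$ and $2/B-\tau$ to get
$$
|2-B\tau|\ge\max\left\{W|\tau|,\ 2\Im\tau/|\tau|,\ |B|\Im\tau\right\}.
$$
In setting (B), and in setting (R) with $\sigma\le1$, we have $\chi\le C$ and
$|\tau|\le CM$. If $|B\tau|\le1$, then $|2-B\tau|\ge1$. Otherwise
$W|\tau|\ge|B|^2|\tau|/4\ge1/(4|\tau|)$. In setting (R) with $\sigma>1$,
\eqref{rho} gives $\Im\zeta\ge\max\{1,|\zeta|\}/M$. Since $\varrho M$ is small,
$\Im\tau\ge c\max\{\sigma,|\tau|\}/M$. Also $\chi\le1+\sigma|B|$ by \eqref{Wb}.
This proves \eqref{den}.

By \eqref{den}, $|\Phi|\preceq\Sigma|\zeta|$ on the core. Integrate against $m$
and use \eqref{tail}, and then use \eqref{Qb}. This gives
\begin{equation}\label{uQ}
|u|\preceq\Sigma,\qquad |Q|+|\partial_\tau(\tau Q)|\preceq\chi .
\end{equation}
We have $\av\chi\preceq\nu$ by \eqref{avW}. Lemma~\ref{lem.gron} with
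$s\to-\infty$ therefore improves the bound on $v$ to
\begin{equation}\label{v}
|v|\preceq\nu|\zeta| .
\end{equation}
Since $\Phi=\1W\tau+\frac12B\tau\Phi$, it follows that
$|\Phi-\1\sigma W\zeta|\preceq\sigma W|\zeta|\min\{1,\chi\}$. We now use the
centering $\Re\int\zeta\,dm=0$ and \eqref{tail} to obtain
$|\Im u|\preceq\sigma W\min\{1,\chi\}$.

Let $C_3$ be large. Where $W\le C_3\lambda^2$, we have
$K\sigma W\le C\delta\le CU$ and $\chi\le C\nu$. Elsewhere $W\le CU$, while
$K\sigma\le\nu$. Hence
\begin{equation}\label{clock}
K\Sigma\le CU,\qquad K|\Im u|\preceq\nu U .
\end{equation}
In particular, $\dot\vt=U(1+O(\lambda^{a/2}))$, and $\vt\in\R$ can serve as the
independent variable.

\medskip\noindent\emph{Step 3: Comparison on the core.}
Take two limit states with the same $\epsilon,\delta,\mu$ and with couplings
$K\le\tilde K\le2K$. Regard them as functions of $\vt$, and put
$$
k=\log(\tilde K/K),\qquad \Xi=\sup_\vt|\tilde u-u|/\Sigma<\infty .
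$$
We use the core of the first state for both. Between $K$ and $\tilde K$ the
quantities $\lambda,\sigma,W,M$ change by bounded factors, so the estimates of
Step 2 remain valid for the second state. Estimate \eqref{den} also holds for
intermediate values of the coupling and of $v$.

On the core, $dv/d\vt=\Theta F$, where
$$
\Theta=\frac K{U+K\Im u},\qquad F=-pv+(\zeta+v)Q .
$$
Let $\mathcal D=K\partial_K$ at fixed $\vt,\zeta,v,u$. From the definitions,
\begin{equation}\label{DK}
|\mathcal DW|\le CW,\qquad|\mathcal DB|\le C\sqrt W,\qquad
|\mathcal Dp|\le Cp,\qquad \sigma\le-\mathcal D\sigma\le3\sigma .
\end{equation}
So the bounds that gave \eqref{uQ} apply to $\mathcal DQ$ term by term. With
\eqref{v}, this yields $|F|+|\mathcal DF|\preceq\chi|\zeta|$. By \eqref{Q},
replacing $u$ by $\tilde u$ changes $F$ by an amount $\preceq\chi|\zeta|\Xi$.
By \eqref{clock}, $|\tilde\Theta/\Theta-1|\le C(k+\Xi)$. Changing first $v$ and
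then $(K,u)$, we find
$$
\frac{d}{d\vt}(\tilde v-v)=\Theta\big[-p(\tilde v-v)+\mathcal E\big],\qquad
|\mathcal E|\preceq\chi|\tilde v-v|+\chi|\zeta|(k+\Xi).
$$
In the time variable of the first state, the factor $\Theta$ becomes $K$.
Lemma~\ref{lem.gron} with $s\to-\infty$ gives
\begin{equation}\label{dv}
|\tilde v-v|\preceq\nu|\zeta|(k+\Xi).
\end{equation}
By \eqref{den} and \eqref{DK},
$|\partial_v\Phi|=4\sigma W|2-B\tau|^{-2}\preceq\Sigma$ and
$|\mathcal D\Phi|\preceq\Sigma|\zeta|$. Therefore
\begin{equation}\label{dcore}
\int_{\rm core}|\tilde z_\zeta-z_\zeta|\,d|m|\preceq\Sigma\,(k+\nu\Xi).
\end{equation}

\medskip\noindent\emph{Step 4: Comparison on the tail.}
Let $\zeta\in\HH$. By \eqref{mod}, a solution of \eqref{ric} that stays in
$\overline\D$ for all $t\in\R$ stays in a compact subset of $\D$. In the
variable $\vt$, the coefficients of \eqref{ric} are divided by
$\dot\vt\in[\epsilon^2/2,4]$. Since $\Sigma\le C$, the values of $Kh$ for the
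two states differ by at most $CK(k+\Xi)$, and so do the values of $\dot\vt$.
Apply Lemma~\ref{lem.pick} with
$$
\gamma=\tfrac14\delta\Im\zeta,\qquad d=C(1+|\zeta|)K\epsilon^{-4}(k+\Xi),\qquad
s\to-\infty .
$$
It gives
$|\tilde z_\zeta-z_\zeta|\le C\rho(\zeta)(k+\Xi)/(\sigma\lambda^2\epsilon^4)$.

We claim that $\epsilon^2\ge c\sigma\lambda^3$. If $K\le\epsilon$, then
$\epsilon\ge\lambda/2$, and $\sigma\lambda\le1$. Otherwise $K\ge\lambda/2$, and
$A\epsilon^2\ge\delta=\sigma K\lambda^2$. This proves the claim. By
\eqref{tail},
\begin{equation}\label{dtail}
\int_{\rm tail}|\tilde z_\zeta-z_\zeta|\,d|m|\le C\sigma\lambda^{12}(k+\Xi)
\le C\lambda^{10}\Sigma\,(k+\Xi).
\end{equation}
Adding \eqref{dcore} and \eqref{dtail} gives $\Xi\preceq k+\nu\Xi$. By the
choice of $b$, the last term can be absorbed, and
\begin{equation}\label{Xi}
\Xi\preceq k .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
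Take $\tilde K=K$. Then $\Xi=0$, and by Steps 3 and 4 any two limit states
coincide as functions of $\vt$. Adding $2\pi$ to $\vt$ turns a limit state into
a limit state. Hence the unique limit state $(h^*,z^*_\zeta)$ is
$2\pi$-periodic in $\vt$. The formula for $T$ follows from \eqref{clock} and
$\int_\T U^{-1}=2\pi(\Omega^2-1)^{-1/2}$. Every sequence $t_k\to\infty$ has a
subsequence producing this state. Therefore $h(t)-h^*(\vt(t))\to0$, and
$\dot\vt\ge\epsilon^2/3$ for large $t$.

It remains to construct $f^*$. In setting (B), the phases defined by
$e^{\1\theta}=z^*_\eta$ solve \eqref{MF}, and the convergence is uniform over
the oscillators by Step 1.

In setting (R), the flow maps of \eqref{ric} are continuous in the initial
value and in $\zeta$ up to the boundary. So for almost every $\eta$ the
boundary value $z^*_\eta(t)$ exists for all $t$, is periodic, and solves
\eqref{ric}. Let $P_z$ be the harmonic measure on $\partial\D$ seen from $z$,
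understood as a point mass if $|z|=1$. Put
$f^*=P_{z^*_\eta}(d\theta)\,\mu(d\eta)$. For real $\eta$ the flow maps are
automorphisms of $\D$, so they transport harmonic measures. The order parameter
of $f^*$ is $\int z_\eta^*\,d\mu=\int z^*_\zeta\,dm=h^*$. Thus $f^*$ is the law
of a solution of \eqref{MF}.

Finally, the $k$-th moment of $P_z$ is $z^k$. Bounded pointwise convergence on
$\HH$ implies weak-$*$ convergence of boundary values. Together with
Lemma~\ref{lem.mix}, this gives $f_t-f^*(\vt(t))\to0$ on the test functions
$e^{\1k\theta}\varphi(\eta)$, $k\ge1$. These suffice, since both measures have
marginal $\mu$.
\end{proof}

\subsection{Weak coupling}
When (L) fails, we do not describe the attractors. It is enough to know that
$h$ stays away from the origin.

\begin{prop}\label{prop.weak}
In setting \textup{(R)}, suppose that $\delta\ge K\lambda^{1+a}$ and $\lambda$
is sufficiently small. Then every admissible solution satisfies
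$\limsup_{t\to\infty}|h(t)-1|\le1/2$.
\end{prop}
\begin{proof}
Fix $\zeta\in\HH$, and let constants depend on it. Put $z=z_\zeta(t)$ for
$t>0$, $\gamma=\delta\Im\zeta$, and $\ell^2=\epsilon^2+K^2\Lambda^4$. Then
$\lambda/2\le\ell\le\lambda\Lambda^2$. Define
$$
X_0=\frac{1+|z|^2}{1-|z|^2},\qquad Z=X_1+\1X_2=\frac{2z}{1-|z|^2},
$$
$$
\mathcal N=(1+\ell^2)X_0-X_1=\frac{\ell^2(1+|z|^2)+|1-z|^2}{1-|z|^2}.
$$
By \eqref{ric}, $\dot X_0=2\Re(\bar\beta Z)+\gamma(1-X_0^2)$ and
$\dot Z=\1Z\Re\alpha+2\beta X_0-\gamma X_0Z$. Hence
\begin{align*}
\dot{\mathcal N}={}&\big(\delta\Re\zeta-K^2\Lambda^4+(1+\ell^2)K\Im h\big)X_2\\
&+K\big((1+\ell^2)X_1-X_0\big)\Re h+\gamma\big(1+\ell^2-X_0\mathcal N\big).
\end{align*}
Each of $\ell$, $\ell|X_2|$, and $|(1+\ell^2)X_1-X_0|$ is at most $\mathcal N$.
Also $X_0\ge\mathcal N/(\ell^2+|1-z|^2)$. So $y=1/\mathcal N$ satisfies
$$
\dot y\ge\frac{\gamma}{\ell^2+|1-z|^2}
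-C\Big(K\Lambda^2+\frac\delta\ell+\frac{K|h-1|}{\ell}\Big)y .
$$

The function $z_\zeta$ is the Poisson integral of the test oscillators
$z_\eta$. By Lemma~\ref{lem.neck}, the integrals of $|1-z|$ and $|h-1|$ over
any interval of length $1/\ell$ are at most $C\Lambda^2$. With Jensen's
inequality, this gives
$$
y(t+1/\ell)\ge e^{-\Gamma}\big(y(t)+c\delta\ell^{-3}\Lambda^{-4}\big),\qquad
\Gamma=C\Big(\frac{K\Lambda^2}{\ell}+\frac\delta{\ell^2}\Big)\le C .
$$
Iterating, and using $|1-z|^2\le\mathcal N$ and $K/\delta\le\lambda^{-1-a}$, we
get
$$
\limsup_{t\to\infty}|1-z_\zeta(t)|^2\le C\,\Gamma\ell^3\Lambda^4/\delta
\le C\Lambda^{10}\lambda^{1-a}.
$$

Choose a finite linear combination of Poisson kernels, with coefficients $c_j$
and base points $\zeta_j$, within distance $1/8$ of $g$ in $L^1$. By
Lemma~\ref{lem.mix},
$$
\limsup_{t\to\infty}|h-1|\le\tfrac14+\sum_j|c_j|\limsup_{t\to\infty}|1-z_{\zeta_j}| .
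$$
For small $\lambda$ this is at most $1/2$.
\end{proof}

\section{The boa constrictor bifurcation}\label{sec.boa}

We can now prove that the transition is unique.

\begin{thm}\label{thm.boa}
Assume \textup{(M)} and one of the settings \textup{(R)} and \textup{(B)}.
There are $\bar K,\bar\epsilon>0$, depending only on $A$ and, in setting
\textup{(R)}, on $g$, with the following property. For
$0<\epsilon\le\bar\epsilon$ and $0<\delta\le A\epsilon^2$ there is
$K_{HC}\in(0,\bar K)$ such that
\begin{equation}\label{final}
K_{HC}\big(K_{HC}^2+2\epsilon^2\big)=\Delta(\mu)\,\delta\,\big(1+O(\epsilon^{1/2})\big)
\end{equation}
and every admissible solution satisfies the following.
\begin{enumerate}
\item If $K<K_{HC}$, then $h$ has winding number $0$.
\item If $K=K_{HC}$, then the limiting periodic orbit $h^*$ passes through the
origin exactly once in each period.
\item If $K_{HC}<K\le\bar K$, then $h$ has winding number $1$, and
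$\arg h(t)\to\infty$.
\end{enumerate}
In setting \textup{(R)}, $K$ ranges over all of $[0,\bar K]$. In setting
\textup{(B)}, it is subject to the standing restriction
$K\lambda^2\ge\Delta(\mu)\delta/A$.
\end{thm}

\begin{proof}
Choose $\bar K$ and $\bar\epsilon$ so small that all preceding results apply,
and so that the $o(1)$ terms below are small. If $\sigma\Delta\in[\frac12,2]$,
then $K^3\le2\Delta\delta$, and so $\lambda\le C\epsilon^{2/3}$. After
decreasing $\bar\epsilon$, all such $K$ are less than $\bar K$ and satisfy (L).

The values of $K$ under consideration that satisfy (L) form an interval $I$. In
setting (R), smaller values have winding number $0$ by
Proposition~\ref{prop.weak}. On $I$, the closed curve $h^*(\cdot,K)$ depends
continuously on $K$ by \eqref{Xi}. When it avoids the origin, its winding
number is that of every admissible solution, by Theorem~\ref{thm.per}. By
Theorem~\ref{thm.wind}, admissible solutions have winding number $0$ at
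$\sigma\Delta=2$ and $1$ at $\sigma\Delta=\frac12$. So $h^*$ has a zero in
$\T\times I$. It remains to show that this zero is unique and satisfies
\eqref{final}.

We first locate the zeros roughly. By \eqref{tau},
$|h(t)|=|G_{\mu_t}(2/(\sigma\bar B))|$. Suppose that $h^*(\vt,K)=0$. Take times
$t_k\to\infty$ at which the reference oscillator equals $\vt$ modulo $2\pi$.
Then $2/(\sigma\bar B)$ is the barycenter of any weak limit point of
$\mu_{t_k}$. As in \eqref{wt}, it equals $w(\mu)+o(1)$. Thus
$\sigma|B|\asymp1$, and $\lambda/|B|=o(1)$ by (L). Since
$$
\Im\frac2{\bar B}=\frac{2W}{|B|^2}=\frac1{R^2}+\frac{\lambda^2}{|B|^2},
$$
we get $1/\sigma=\Delta+o(1)$ and $|B|\asymp1$. Further, $B=B_0+O(\lambda)$,
where $B_0=\1(1-e^{\1\vt})$ and $2/\bar B_0=\cot\frac\vt2+\1$. Put
\begin{equation}\label{wcoord}
w=\sigma^{-1}\Big(\cot\frac\vt2+\1\Big).
\end{equation}
We have shown that $w=w(\mu)+o(1)$ at every zero of $h^*$.

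By \eqref{DK}, the map $(\vt,\log K)\mapsto w$ is injective for
$\vt\in(0,2\pi)$, and it is uniformly bi-Lipschitz over compact subsets of
$\HH$. We use $w$ as a coordinate in place of $(\vt,K)$. By
Lemma~\ref{lem.bary} and compactness, there is a disc $\mathcal O$ centered at
$w(\mu)$, with radius depending only on $A$, on which
\begin{equation}\label{bilip}
|G_\mu(w)-G_\mu(w^\prime)|\ge c|w-w^\prime| .
\end{equation}
We take it so small that on it $\sigma\Delta\in[\frac12,2]$ and $K$ varies by a
factor of at most $2$. All zeros of $h^*$ lie in $\mathcal O$.

We claim that on $\mathcal O$ the supremum and the Lipschitz constant of
$h^*-G_\mu$ are $\preceq\lambda$. On this disc $\sigma,U,W\asymp1$ and
$\nu\asymp\lambda$. Fix the core that corresponds to the smallest $K$. We have
$$
h^*=\int z^*_\zeta\,dm,\qquad
G_\mu(w)=\int\frac{\zeta-w}{\zeta-\bar w}\,dm ,
$$
because the last integrand is bounded and holomorphic in $\zeta\in\HH$.

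The tail contributes $O(\lambda^9)$ to the supremum and to the Lipschitz
constant of each integral. For $G_\mu$ this follows from \eqref{tail}. For
$h^*$ we also use $|dz^*_\zeta/d\vt|\le C(1+|\zeta|)$, \eqref{dtail}, and
\eqref{Xi}. On the core,
$$
z^*_\zeta=e^{\1\vt}\,\frac{2-\sigma\bar B(\zeta+v)}{2-\sigma B(\zeta+v)} .
$$
Replacing $(B,v)$ by $(B_0,0)$ turns this into $(\zeta-w)/(\zeta-\bar w)$.
Along the segment between these two pairs, $\Im B\ge c$ and
$\Im(\zeta+v)\ge0$, so the denominator is bounded away from zero. Hence the
derivatives of the expression up to order two in $(\vt,\sigma,B,v)$ are
$\preceq1$. The function $B-B_0$ is $O(\lambda)$ in $C^1(\mathcal O)$. The
function $v$ is $\preceq\lambda$ by \eqref{v}. Its Lipschitz constant in $\vt$
is $\preceq\lambda$, because $|\Theta F|\preceq K$. Its Lipschitz constant in
$\log K$ is $\preceq\lambda$ by \eqref{dv} and \eqref{Xi}. This proves the
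claim.

By the choice of $b$, both bounds in the claim are $O(\lambda^{9/10})$. By
\eqref{bilip}, $h^*$ is then injective on $\mathcal O$, and its zero satisfies
$|w-w(\mu)|\le C\lambda^{9/10}$. Taking imaginary parts in \eqref{wcoord} gives
$K\lambda^2/\delta=\Delta+O(\lambda^{9/10})$. Since
$\lambda\le C\epsilon^{2/3}$ and $\lambda^2=(K^2+2\epsilon^2)(1+O(\epsilon^2))$,
this implies \eqref{final}.
\end{proof}

\begin{rem}
For the Lorentzian, $h^*=z^*_{\1}$ solves the planar Ott-Antonsen equation. In
the polar coordinates of \cite{MMP22}, its passage through the origin at
$K=K_{HC}$ is the heteroclinic connection studied there. Thus
Theorem~\ref{thm.boa} proves that this connection exists. At $\epsilon=0.1$ and
$\delta=0.01$, the leading term of \eqref{final} gives $K_{HC}\approx0.185$,
while the numerical value in \cite{MMP22} is about $0.252$. For these
parameters $\lambda\approx0.29$, so only rough agreement can be expected.
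\end{rem}

\section{Discussion}\label{sec.disc}

Near the saddle-node, and under the assumptions above, the transition from
oscillations to rotations is a property of the network itself. It does not
require a Lorentzian distribution, an Ansatz for the initial data, or the limit
$n\to\infty$. The Lorentzian nevertheless plays a distinguished role. To
leading order, a population starts to rotate at the same coupling as a
Lorentzian population with the half-width of its maximum likelihood fit. For
this transition, \eqref{bary} is therefore the correct way to match a
Lorentzian model to a given distribution. Its solution is in general not
determined by the variance or by the width at half maximum.

Several questions remain open. We do not analyze the birth of the oscillations.
For the Lorentzian, the Andronov-Hopf curve of \cite{ChiStr08} lies at
$\delta\asymp K\lambda$, and condition (L) stays away from it by the factor
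$\lambda^a$, with $a$ arbitrarily small. In the gap we prove only that the
winding number is zero, and we expect the dynamics there to depend on the shape
of $g$. In the generality of Theorem~\ref{thm.wind}, we prove that firing
persists only for $K\le A\epsilon$. Initial data concentrated in the bottleneck
are not covered. Neither are $\epsilon$ of order one and populations that are
excitable on average, where the Lorentzian is known to be exceptional
\cite{LCT10}.

\end{document}
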